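# Solving Multiplicative Programs over Global Cuts with an Exponent Logarithmic in the Number of Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a product of $m\ge 2$ affine functions over the global cuts of a connected undirected graph on $n$ vertices, subject to a knapsack constraint of budget type. The coefficients are nonnegative, the constant terms are positive, and every edge appears in some factor. Earlier exact methods take $n^{O(m)}$ time. We give a deterministic algorithm that finds all optimal cuts in $n^{O(\log m)}L^{O(1)}$ time, where $L$ is the input length. Under the Exponential Time Hypothesis, the order $\log m$ of the exponent is optimal for every sufficiently large fixed $m$, even when the factors have no variable in common. If no factor can exceed $U\ge4$ times its constant term, a randomized variant runs in $n^{O(\log\log U)}L^{O(1)}$ time, however many factors there are.

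**Key words:** Multiplicative programming, global minimum cut, knapsack constraint, separable concave minimization, Exponential Time Hypothesis.

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices, possibly with parallel edges. A *cut* is the set $\delta(S)$ of edges leaving a vertex set $S$ with $\emptyset\ne S\ne V$. The subject of this paper is the 0-1 program

$$(\mathrm P)\quad\left|\begin{array}{ll}\text{minimize}& z=\displaystyle\prod_{i=1}^m\Big(\sum_{e\in E}c_{ie}x_e+d_i\Big)\\ \text{subject to}&\displaystyle\sum_{e\in E}a_ex_e\le b\\ &\boldsymbol x\text{ is the incidence vector of a cut of }G.\end{array}\right.$$

Here $m\ge2$, the $c_{ie}$ and $a_e$ are nonnegative integers, and $b$ and the $d_i$ are positive integers. We assume throughout that

$$\text{for each } e\in E \text{ there is an } i \text{ with } c_{ie}>0. \tag{1.1}$$

If this $i$ is always unique, the variables of the factors are called *mutually exclusive*. We write $L$ for the binary length of the input and $\log$ for the logarithm to base two, and put

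$$U=\max\Big\{4,\ \max_i\Big(1+\sum_{e\in E}c_{ie}/d_i\Big)\Big\}.$$

The main obstacle in multiplicative programming is the number of factors. Over a polytope the problem is NP-hard for $m=2$ [15], and the approximation schemes of [8, 16] take time exponential in $m$. Kuno [13] pointed out that the exact methods of his day slow down sharply beyond about five factors, and proposed to reach larger $m$ through special structure. For mutually exclusive variables and one covering knapsack constraint, he took logarithms to obtain a separable concave objective and bounded it with a suitably chosen Lagrangian multiplier. The evidence for the efficiency of his algorithm is computational. We ask how far separability can provably reduce the dependence on $m$, and answer this for (P). Problem (P) does not contain Kuno's problem: it lets the factors overlap but imposes a cut structure. Its knapsack constraint is a budget because, with the inequality reversed, feasibility would be the maximum cut problem.

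For fixed $m$, problem (P) can be solved through the theory of multicriteria cuts [1, 3, 4, 12]. With $m$ criteria, there are $O(n^{m+1})$ cuts that minimize a weighted sum [12] and $O(n^{3m-1})$ Pareto optimal cuts [4]. Enumerating the latter, with $\boldsymbol a$ as an extra criterion, solves (P) in $n^{O(m)}L^{O(1)}$ time. To our knowledge this is the best exact bound available. Enumeration cannot do much better, since the two families can have $\Omega(n^{m/2})$ and $\Omega(n^m)$ members [4, 12].

The closest work in technique concerns *hedge cuts*, where the edges are divided into $m$ classes and a cut pays once for each class it meets. Ghaffari, Karger and Panigrahi [7] gave a randomized quasi-polynomial algorithm, and a strongly quasi-polynomial one is given in [6]. Jaffke et al. [10] proved a nearly matching lower bound under the Exponential Time Hypothesis (ETH). A hedge objective ignores how much of each class is cut, and it can be minimized by trying $2^m$ sets of classes. Its hardness therefore says nothing about fixed $m$.

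We show that the right exponent for (P) is $\log m$. More precisely:

- All optimal cuts can be found deterministically in $n^{O(\log m)}L^{O(1)}$ time. The same exponent holds for every sum of $m$ strictly increasing concave functions of nonnegative linear costs, given exact function values (Theorem 3.3).
- All optimal cuts of (P) can be found with high probability in $n^{O(\log\log U)}L^{O(1)}$ time, for every $m$ (Theorem 3.4).
- Under ETH there is a constant $c_0>0$ such that (P) cannot be solved in $O(L^{c_0\log m})$ time for any sufficiently large fixed $m$. The second bound also has the right order when $\log U\le(\log n)^7$, under the randomized form of ETH. Both statements hold with mutually exclusive variables and no knapsack constraint (Theorems 4.4 and 4.5).

Section 2 constructs $O(m^2)$ multiplier vectors, one of which separates an unknown optimum from a constant fraction of any given collection of feasible solutions. Section 3 shows that $O(\log n)$ such separations nearly determine an optimal cut. Section 4 proves the lower bounds.

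## 2. Multipliers

For $\boldsymbol w\in\mathbb R^E$ and $C\subseteq E$, write $w(C)=\sum_{e\in C}w_e$. The *outcome* of a cut $C$ is the vector $\boldsymbol y(C)=(c_1(C),\dots,c_m(C))$, where $c_i(C)=\sum_{e\in C}c_{ie}$. It is nonzero by (1.1) and the connectivity of $G$. As in [13], taking logarithms turns (P) into the case $f_i(t)=\ln(d_i+t)$ of

$$(\mathrm Q)\quad\left|\begin{array}{ll}\text{minimize}& f(\boldsymbol y(C))=\displaystyle\sum_{i=1}^m f_i(c_i(C))\\ \text{subject to}& a(C)\le b,\quad C\text{ is a cut of }G,\end{array}\right.$$

where each $f_i$ is concave and strictly increasing on $[0,\infty)$.

The graph plays no role in this section. We are given a finite set $Y\subset\mathbb R^m_+\setminus\{\boldsymbol 0\}$ and a probability distribution $\pi$ on it. An unknown point $\boldsymbol y^*\in\mathbb R^m_+$ satisfies

$$f(\boldsymbol y^*)\le f(\boldsymbol y),\quad\forall\boldsymbol y\in Y. \tag{2.1}$$

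We call $\boldsymbol\lambda\in\mathbb R^m_+$ a *$(K,\gamma)$-multiplier* if

$$\boldsymbol\lambda\cdot\boldsymbol y^*\le K,\qquad \pi\{\boldsymbol y\mid\boldsymbol\lambda\cdot\boldsymbol y\ge1\}\ge\gamma .$$

Let $\theta_i$ be the least number with $\pi\{y_i\le\theta_i\}\ge1/2$. Then

$$\pi\{y_i\ge\theta_i\}\ge1/2,\qquad\pi\{y_i>\theta_i\}\le1/2. \tag{2.2}$$

Define the excess over this median, and its least total over $Y$, by

$$g_i(t)=\max\{0,f_i(t)-f_i(\theta_i)\},\qquad \Delta=\min_{\boldsymbol y\in Y}\sum_{i=1}^m g_i(y_i).$$

We also put $\Delta^*=\sum_i g_i(y_i^*)$ and denote the $i$th unit vector by $\boldsymbol 1_i$.

**Lemma 2.1.** *(a) If $y_i^*<2\theta_i$, then $\boldsymbol 1_i/\theta_i$ is a $(2,1/2)$-multiplier. (b) $\Delta\ge f(\boldsymbol y^*)-f(\boldsymbol\theta)$. (c) If $\boldsymbol\theta=\boldsymbol 0$, then $\Delta>0$.*

*Proof:* Part (a) follows from (2.2). Part (b) follows from $\sum_ig_i(y_i)\ge f(\boldsymbol y)-f(\boldsymbol\theta)$ and (2.1). Part (c) holds because $\boldsymbol 0\notin Y$ and the $f_i$ are strictly increasing. □

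If (a) applies to some factor, we can guess that factor. Otherwise we combine many factors by sampling. This division is modeled on the treatment of large and small hedges in [7]. The sampling will be derandomized with the linear hash functions of [5].

### 2.1. A short list of multipliers

Let $J=4m$ and $H=\sum_{j=1}^J1/j$. Suppose that $\Delta>0$. To each $\boldsymbol y\in\mathbb R^m_+$ we assign a set of points in the grid $\{1,\dots,m\}\times\{1,\dots,J\}$:

$$D(\boldsymbol y)=\{(i,j)\mid g_i(y_i)\ge j\Delta/J\}. \tag{2.3}$$

Each grid point receives the threshold

$$u_{ij}=\min\{y_i\mid\boldsymbol y\in Y,\ (i,j)\in D(\boldsymbol y)\}.$$

The minimum of the empty set is $+\infty$, and $1/(+\infty)=0$. Note that $u_{ij}>\theta_i\ge0$.

Choose a prime $q$ with $32m\le q\le64m$. For $\alpha,\beta\in\{0,\dots,q-1\}$, the *line* $(\alpha,\beta)$ consists of the grid points with $j\equiv\alpha i+\beta\pmod q$. It has at most one point for each $i$. Its vector $\boldsymbol\lambda$ has $\lambda_i=1/u_{ij}$ if $(i,j)$ is on the line, and $\lambda_i=0$ if there is no such $j$.

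Let $\Lambda$ consist of the vectors $\boldsymbol 1_i/\theta_i$ with $\theta_i>0$ and, if $\Delta>0$, the vectors of all lines. Then $|\Lambda|=O(m^2)$, and $\Lambda$ does not depend on $\boldsymbol y^*$.

**Theorem 2.2.** *For every $\boldsymbol y^*$ satisfying (2.1), the list $\Lambda$ contains a $(1+H,\,1/128)$-multiplier.*

*Proof:* By Lemma 2.1(a), we may assume that $\boldsymbol y^*\ge2\boldsymbol\theta$. Lemma 2.1(b) then gives

$$\Delta^*=f(\boldsymbol y^*)-f(\boldsymbol\theta)\le\Delta. \tag{2.4}$$

If $\Delta$ were zero, we would have $2\boldsymbol\theta\le\boldsymbol y^*\le\boldsymbol\theta$, contrary to Lemma 2.1(c). Hence $\Delta>0$.

Write $D^*=D(\boldsymbol y^*)$. By (2.4), $|D^*|\le J$. For $\boldsymbol y\in Y$, we have

$$|D(\boldsymbol y)|=\sum_i\min\{J,\lfloor Jg_i(y_i)/\Delta\rfloor\}\ge J-m=3m.$$

Choose $3m$ points of $D(\boldsymbol y)$, and let $B(\boldsymbol y)$ be the set of those outside $D^*$. By (2.2), each point of $D^*$ lies in $D(\boldsymbol y)$ with probability at most $1/2$. Therefore

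$$\mathbb E_\pi|B(\boldsymbol y)|\ge3m-J/2=m. \tag{2.5}$$

Next consider a point $(i,j)\notin D^*$ with finite $u_{ij}$. Since $g_i(u_{ij})\ge j\Delta/J>g_i(y_i^*)$, we have $u_{ij}>y_i^*$. The function $g_i$ is concave on $[\theta_i,\infty)$ and vanishes at $\theta_i$, so

$$g_i(y_i^*)\ge\frac{y_i^*-\theta_i}{u_{ij}-\theta_i}\,g_i(u_{ij})\ge\frac{y_i^*}{2u_{ij}}\cdot\frac{j\Delta}{J}.$$

Summing over these points and using (2.4), we obtain

$$\sum_{(i,j)\notin D^*}\frac{y_i^*}{u_{ij}}\le2JH. \tag{2.6}$$

Now draw a line uniformly at random, and let $\boldsymbol\lambda$ be its vector. The line contains a given grid point with probability $1/q$. Conditioned on this, it contains any other given point with probability at most $1/q$.

Fix $\boldsymbol y\in Y$ and $p\in B(\boldsymbol y)$, and condition on $p$ being on the line. The line contains another point of $B(\boldsymbol y)\cup D^*$ with probability at most $7m/q<1/4$. By (2.6), its points outside $D^*\cup\{p\}$ contribute at most $2JH/q\le H/4$ to $\boldsymbol\lambda\cdot\boldsymbol y^*$ in expectation. They thus contribute more than $H$ with probability at most $1/4$.

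With conditional probability at least $1/2$, neither event occurs. In that case $\boldsymbol\lambda\cdot\boldsymbol y^*\le1+H$, since $p$ contributes less than one. Also $\boldsymbol\lambda\cdot\boldsymbol y\ge1$, since $p\in D(\boldsymbol y)$. Moreover, $p$ is then the only point of $B(\boldsymbol y)$ on the line, so these favorable events are disjoint for different $p$. Hence

$$\Pr[\boldsymbol\lambda\cdot\boldsymbol y^*\le1+H,\ \boldsymbol\lambda\cdot\boldsymbol y\ge1]\ge\frac{|B(\boldsymbol y)|}{2q}.$$

By (2.5), the $\pi$-average of the right side is at least $m/(2q)\ge1/128$. Some line therefore gives the required multiplier. □

For problem (P), the list can be computed without evaluating a logarithm. The numbers $\exp g_i(y_i)$ and $\exp\Delta$ are rational, and the test in (2.3) reads $(\exp g_i(y_i))^J\ge(\exp\Delta)^j$. It takes polynomial time.

### 2.2. A random multiplier for bounded data

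For products, randomization removes the dependence on $m$. Let $f_i(t)=\ln(d_i+t)$ and $\kappa=1+\lceil\log U\rceil$. Suppose that $Y$ and $\pi$ are rational, and that $d_i+y_i\le Ud_i$ for all $i$ and all $\boldsymbol y\in Y\cup\{\boldsymbol y^*\}$.

**Theorem 2.3.** *There are absolute constants $K_0\ge2$ and $\eta>0$ with the following property. From $Y$, $\pi$, $\boldsymbol d$ and $U$, one can sample in polynomial time a vector that is a $(K_0,\eta)$-multiplier with probability at least $\eta/\kappa$.*

*Proof:* Put $s_i=d_i+\theta_i$, $\omega_i=\theta_i/s_i$ and $\Omega=\sum_i\omega_i$. We apply one of two rules, each with probability $1/2$, and return $\boldsymbol 0$ if the chosen rule is undefined. Let $I=\{i\mid y_i^*<2\theta_i\}$.

The first rule returns $\boldsymbol 1_i/\theta_i$ with probability at least $\omega_i/(2\Omega)$ for each $i$ with $\theta_i>0$. If $\sum_{i\in I}\omega_i>\Omega/(17\kappa)$, it succeeds with probability at least $1/(34\kappa)$ by Lemma 2.1(a). Assume from now on that

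$$\sum_{i\in I}\omega_i\le\frac{\Omega}{17\kappa}.$$

For $i\notin I$, we have $g_i(y_i^*)\ge\ln(1+\omega_i)\ge\omega_i/2$. Hence $\Delta^*\ge8\Omega/17$. The inequality $\ln(1+v)\le v$, with $v=\theta_i/d_i$, gives

$$\ln(s_i/d_i)\le\omega_i(1+\ln(s_i/d_i))\le\kappa\omega_i.$$

By Lemma 2.1(b),

$$\Delta\ge\Delta^*-\sum_{i\in I}\ln(s_i/d_i)\ge\Delta^*-\Omega/17\ge7\Delta^*/8. \tag{2.7}$$

If $\Delta$ were zero, so would be $\Omega$, contrary to Lemma 2.1(c). Hence $\Delta>0$. Put $t_i=y_i^*/s_i$. Since $1+t_i\le(1+\omega_i)\exp g_i(y_i^*)$, we also have

$$\sum_i\ln(1+t_i)\le\Delta^*+\Omega<4\Delta. \tag{2.8}$$

The second rule computes an integral power $\hat\Delta$ of two with $\Delta/4\le\hat\Delta\le\Delta$. If $\hat\Delta<1$, it returns $\lambda_i=1/(s_i\hat\Delta)$ for all $i$. Then $\boldsymbol\lambda\cdot\boldsymbol y\ge1$ on all of $Y$, because $g_i(y_i)\le y_i/s_i$. Since $\Delta\le2$, (2.8) gives

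$$\boldsymbol\lambda\cdot\boldsymbol y^*\le(\exp(4\Delta)-1)/\hat\Delta\le16\exp(8).$$

If $\hat\Delta\ge1$, let $\tau=1/(2\hat\Delta)$, so that $\tau\le1/2$ and $1/2\le\tau\Delta\le2$. Draw independent 0-1 variables $\xi_{ij}$ of mean $\tau$, and put

$$\lambda_i=\sum_{j=0}^\kappa\frac{\xi_{ij}}{2^js_i},\qquad\psi(t)=\sum_{j=0}^\kappa\big(1-\exp(-t/2^j)\big).$$

For $0\le t\le2^\kappa$,

$$\psi(t)\le4\ln(1+t),\qquad\psi'(t)\ge\frac1{6(1+t)}. \tag{2.9}$$

The first inequality telescopes from $1-\exp(-v)\le2v/(1+v)\le4\ln\frac{1+v}{1+v/2}$. For the second, keep only the term with the least $j$ such that $2^j\ge t$.

For $0\le v\le v'\le1/2$, we have $1-v\ge\exp(-2v)$ and $(1-v')/(1-v)\le\exp(v-v')$. Independence, (2.8) and (2.9) therefore give

$$\mathbb E\exp(-\boldsymbol\lambda\cdot\boldsymbol y^*)\ge\exp\Big(-2\tau\sum_i\psi(t_i)\Big)\ge\exp(-64),$$

$$\mathbb E\exp(-\boldsymbol\lambda\cdot(\boldsymbol y^*+\boldsymbol y))\le\exp(-\tau\Psi(\boldsymbol y))\;\mathbb E\exp(-\boldsymbol\lambda\cdot\boldsymbol y^*),$$

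where $\Psi(\boldsymbol y)=\sum_i[\psi(t_i+y_i/s_i)-\psi(t_i)]$.

Every term of $\Psi(\boldsymbol y)$ is nonnegative. If $y_i>\theta_i$, then

$$\exp(g_i(y_i)-g_i(y_i^*))=\frac{d_i+y_i}{\max\{s_i,d_i+y_i^*\}}\le\Big(1+\frac{y_i}{s_i+y_i^*}\Big)^2.$$

Since $t_i+y_i/s_i\le2U\le2^\kappa$, (2.9) shows that the $i$th term is then at least $(g_i(y_i)-g_i(y_i^*))/12$. Thus

$$\Psi(\boldsymbol y)\ge\frac1{12}\Big(\Delta-\sum_{i:\,y_i>\theta_i}g_i(y_i^*)\Big).$$

By (2.2) and (2.7), the last sum has $\pi$-mean at most $4\Delta/7$. With $\pi$-probability at least $1/3$ it is at most $6\Delta/7$, and then $\tau\Psi(\boldsymbol y)\ge1/168$.

Fix $\eta$, the reciprocal of an integer, with $9\eta\le\exp(-64)(1-\exp(-1/168))$. We have shown that the random variable

$$\exp(-\boldsymbol\lambda\cdot\boldsymbol y^*)\;\mathbb E_\pi[1-\exp(-\boldsymbol\lambda\cdot\boldsymbol y)]\in[0,1]$$

has mean at least $3\eta$. It is therefore at least $2\eta$ with probability at least $\eta$. In that event $\boldsymbol\lambda\cdot\boldsymbol y^*\le\ln(1/\eta)$ and $\pi\{\boldsymbol\lambda\cdot\boldsymbol y\ge\eta\}\ge\eta$. The rule returns $\boldsymbol\lambda/\eta$, and $K_0=\eta^{-1}\ln(1/\eta)$ serves in all cases. □

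## 3. The algorithm

Our aim is a spanning tree that shares few edges with an optimal cut, since the cut can then be recovered by enumeration, as in [11]. We grow nested forests of the kind used in [17], and weight their components exponentially, as in fractional packing [18].

Merging parallel edges and adding their coefficients, we may assume that $|E|\le M$, where $M=n^2$. Put

$$\rho=1-1/M,\qquad\ell=\lceil\log n\rceil,\qquad R=M\ell.$$

### 3.1. Packing forests

The state of the algorithm is a sequence $\mathcal F=(F_1,F_2,\dots)$ of forests on $V$, all initially without edges. Given $\boldsymbol w\in\mathbb R^E_+$, the operation PACK makes

$$k_e=\lfloor2M\min\{1,w_e\}\rfloor$$

copies of each edge $e$. It inserts the copies one at a time, each into the first forest in which it closes no cycle. For every cut $C$,

$$k(C)\le2Mw(C);\qquad w(C)\ge1\ \Longrightarrow\ k(C)\ge M. \tag{3.1}$$

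An edge enters $F_{s+1}$ only when its ends are connected in $F_s$. Each component of $F_{s+1}$ therefore lies inside a component of $F_s$.

Let $n_s$ be the number of components of $F_s$, and define

$$\Phi(\mathcal F)=\sum_{s\ge1}\rho^s(n_s-1).$$

Give weight $\rho^s$ to each pair $(s,T)$ such that $n_s\ge2$ and $T$ is the vertex set of a component of $F_s$. The total weight is at least $\Phi(\mathcal F)$. Choosing a pair in proportion to its weight and returning $\delta(T)$ defines a distribution $\pi_{\mathcal F}$ on cuts.

For a cut $C^*$, we call $\boldsymbol w$ *$(K,\gamma)$-good* at $\mathcal F$ if

$$w(C^*)\le K,\qquad\pi_{\mathcal F}\{C\mid w(C)\ge1\}\ge\gamma.$$

**Lemma 3.1.** *If $\boldsymbol w$ is $(K,\gamma)$-good at $\mathcal F$, then PACK reduces $\Phi$ to at most $(1-\gamma/6)\Phi(\mathcal F)$.*

*Proof:* Take a pair $(s,T)$ with $w(\delta(T))\ge1$. By (3.1), at least $M$ of the new copies lie in $\delta(T)$. Consider the first $M$ of them.

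Before the operation, no forest $F_{s'}$ with $s'\ge s$ contains an edge of $\delta(T)$. When one of these $M$ copies is inserted, at least one of $F_s,\dots,F_{s+M-1}$ still contains no such edge. The copy closes no cycle there, so it enters a forest of index at most $s+M-1$. Charge $\rho^s/M$ to each of the $M$ copies. The charges made by all such pairs total at least $\gamma\Phi(\mathcal F)$.

A copy entering $F_h$ reduces $\Phi$ by exactly $\rho^h$. It is charged only by pairs with $s\ge h-M+1$, and by at most two pairs for each $s$. Its total charge is therefore at most

$$\frac2M\sum_{s\ge h-M+1}\rho^s=2\rho^{h-M+1}<6\rho^h.$$

Summing over the copies proves the lemma. □

**Lemma 3.2.** *Let $1/\gamma$ be an integer. Starting from the empty forests, apply PACK $13\ell/\gamma$ times, each time with a vector that is $(K,\gamma)$-good for the same cut $C^*$. Then one of $F_1,\dots,F_R$ is a spanning tree with at most $26K/\gamma$ edges in $C^*$.*

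*Proof:* Initially $\Phi<nM$. Lemma 3.1 and $\rho^M\ge1/4$ show that at the end

$$\Phi<nM\exp(-13\ell/6)\le nM8^{-\ell}\le M\rho^R.$$

If $F_R$ were disconnected, all later forests would be too, and $\Phi$ would be at least $\sum_{s\ge R}\rho^s=M\rho^R$. Hence $F_R$, and with it each of $F_1,\dots,F_R$, is a spanning tree. By (3.1), at most $26MK\ell/\gamma$ copies of edges of $C^*$ have been inserted. Averaging over the $R=M\ell$ trees completes the proof. □

For a spanning tree $F$ and a nonempty set $Q\subseteq F$, exactly one cut meets $F$ in $Q$. Its two sides are found by traversing $F$ and changing side at each edge of $Q$.

### 3.2. Description of the branching algorithm

Let $K=1+H=O(\log m)$ and $\gamma=1/256$. The knapsack constraint is handled in the manner of [2]: when many of the current cuts violate it, $\boldsymbol a$ itself supplies the weights.

```
algorithm MULTI_CUT;
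begin
  BRANCH(the sequence of empty forests, 0);
  output the feasible inspected cuts of least objective value,
    or report infeasibility if there is none
end;

procedure BRANCH(𝓕, t);
begin
  if t = 13ℓ/γ then
    for each spanning tree F among F_1, ..., F_R do
      for each nonempty Q ⊆ F with |Q| ≤ 26K/γ do
        inspect the cut that meets F in Q
  else if π_𝓕{C | a(C) > b} ≥ 1/2 then
    BRANCH(PACK(𝓕, a/b), t + 1)
  else
  begin
    let π be the distribution of y(C) under π_𝓕, conditioned on a(C) ≤ b;
    construct the list Λ of Section 2.1 for π and its support Y;
    for each λ ∈ Λ do
      BRANCH(PACK(𝓕, λ_1 c_1 + ... + λ_m c_m), t + 1)
  end
end;
```

**Theorem 3.3.** *MULTI_CUT finds all optimal cuts of (P) in $n^{O(\log m)}L^{O(1)}$ time. It does the same for (Q) with strictly increasing concave $f_i$, if an exact evaluation of $f_i$ and an arithmetic operation or comparison on the values take unit time. In particular, there are at most $n^{O(\log m)}$ optimal cuts.*

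*Proof:* Fix an optimal cut $C^*$. We claim that every call that is not a leaf has a child obtained from a $(K,\gamma)$-good vector.

If the infeasible cuts have probability at least $1/2$, then $\boldsymbol a/b$ is $(1,1/2)$-good. Otherwise $Y$ consists of outcomes of feasible cuts, so $\boldsymbol y^*=\boldsymbol y(C^*)$ satisfies (2.1). Theorem 2.2 provides a $(K,1/128)$-multiplier $\boldsymbol\lambda\in\Lambda$. The vector $\boldsymbol w=\sum_i\lambda_i\boldsymbol c_i$ has $w(C)=\boldsymbol\lambda\cdot\boldsymbol y(C)$, and the conditioning loses a factor of at most two. Hence $\boldsymbol w$ is $(K,1/256)$-good. This proves the claim, and Lemma 3.2 shows that $C^*$ is inspected at some leaf.

The recursion has depth $O(\log n)$ and $O(m^2)$ children per call, so it makes $n^{O(\log m)}$ calls. A leaf inspects at most $Rn^{26K/\gamma}=n^{O(\log m)}$ cuts.

Each PACK inserts at most $2M^2$ copies, so only polynomially many forests are nonempty. The weights coming from the empty ones form a geometric series. Thus $\pi_{\mathcal F}$ has polynomial support and rational probabilities of polynomial length. The list $\Lambda$ is computed in polynomial time, as noted after Theorem 2.2. □

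With $k$ budget constraints $a^h(C)\le b^h$, we replace $\boldsymbol a/b$ by $\sum_h\boldsymbol a^h/b^h$ and $K$ by $\max\{K,k\}$. The same proof gives the exponent $O(k+\log m)$.

**Theorem 3.4.** *A randomized algorithm finds all optimal cuts of (P) with probability at least $1-2^{-n}$ in $n^{O(\log\log U)}L^{O(1)}$ time.*

*Proof:* Run MULTI_CUT with $K=K_0$ and $\gamma=\eta/2$, replacing $\Lambda$ by one vector sampled as in Theorem 2.3. The recursion becomes a single path of length $t=13\ell/\gamma$ and takes polynomial time.

For a fixed optimal cut, each step is good with probability at least $\eta/\kappa$, whatever happened before. By Lemma 3.2, the cut is inspected with probability at least $(\eta/\kappa)^t$. After $2n(\kappa/\eta)^t=n^{O(\log\kappa)}$ independent runs, it is missed with probability at most $\exp(-2n)$. There are fewer than $2^n$ cuts, so the union bound applies. □

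## 4. Lower bounds

ETH [9] asserts that, for some $s>0$, no algorithm decides 3-SAT on $N$ variables in $O(2^{sN})$ time. Our reductions are deterministic, so the bounds below extend to bounded-error algorithms under the randomized form of ETH. All instances have mutually exclusive variables, $\boldsymbol a=\boldsymbol 0$ and $b=d_1=\dots=d_m=1$. They use parallel edges.

As in [10], the graph is built on a Cartesian power together with a root. To keep $m$ fixed as the power grows, we must make the same factors control every coordinate.

### 4.1. Encoding a formula by subspaces

Fix $r\ge1$, and let $B=\mathbb F_2^{2r}$ and $\nu=|B|$. Define

$$X=\{(p_1,p_2,p_3,p_4)\in B^4\mid p_1\cdot p_4=p_2\cdot p_4=p_3\cdot p_4=0\}.$$

A *test* is a pair $h=(v,v')\in B^2$, so there are $\nu^2$ tests. Let $\Gamma_h$ be the subgroup of $B^4$ generated by

$$(v,0,0,0),\quad(0,v,0,0),\quad(0,0,v,0),\quad(0,0,0,v').$$

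A set $A\subseteq X$ *passes* $h$ if $A+\Gamma_h=A$. Put

$$Z_h=\{p\in X\mid p+\Gamma_h\not\subseteq X\}.$$

For a subspace $W\subseteq B$, let $A_W=W^3\times W^\perp\subseteq X$. The next lemma rests on the familiar description of the largest zero rectangles of the inner product function (see e.g. [14]).

**Lemma 4.1.** *A nonempty set $A\subseteq X$ passes at most $\nu$ tests, with equality if and only if $A=A_W$ for some $W$. The set $A_W$ passes exactly the tests in $W\times W^\perp$, and it meets $Z_h$ if and only if it fails $h$.*

*Proof:* The tests passed by $A$ form a product $W\times W'$ of two subspaces. For $p\in A$, $v\in W$, $v'\in W'$ and $t\le3$, we have $(p_t+v)\cdot(p_4+v')=0$. Taking either or both of $v,v'$ to be zero, we find

$$v\cdot p_4=p_t\cdot v'=v\cdot v'=0.$$

Thus $W'\subseteq W^\perp$ and $|W||W'|\le\nu$. In case of equality $W'=W^\perp$, so $A\subseteq A_W$, and invariance gives $A=A_W$. Conversely, $A_W$ is a group and passes exactly the tests in $W\times W^\perp$.

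A subset of $X$ that passes $h$ misses $Z_h$. If $v\notin W$, choose $p_4\in W^\perp$ with $v\cdot p_4=1$; then $(0,0,0,p_4)\in A_W\cap Z_h$. If $v'\notin W^\perp$, choose $p_1\in W$ with $p_1\cdot v'=1$; then $(p_1,0,0,0)\in A_W\cap Z_h$. □

Write the points of $X^k$ as $p=(p^1,\dots,p^k)$. We call the sets $A_{W_1}\times\dots\times A_{W_k}$ *boxes*.

Take a 3-SAT formula with $N\le kr^2$ variables and three literals, not necessarily distinct, in each clause. Identify its variables with entries of $k$ matrices $\Xi_1,\dots,\Xi_k\in\mathbb F_2^{r\times r}$. Regard $B$ as $\mathbb F_2^r\times\mathbb F_2^r$. A point $p\in X^k$ is *forbidden* in either of the following cases.

(F1) For some $j$ and some $\sigma\ne0$, either $p^j_1=(0,\sigma)$ or $p^j_4=(\sigma,0)$.

(F2) Some clause satisfies the following for each $t=1,2,3$. If its $t$th literal concerns entry $(\alpha,\beta)$ of $\Xi_j$, then $p_t^j=(\boldsymbol 1_\alpha,\sigma)$ for a vector $\sigma$ whose coordinate $\sigma_\beta$ falsifies that literal.

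**Lemma 4.2.** *The formula is satisfiable if and only if some box contains no forbidden point.*

*Proof:* A box avoids (F1) exactly when, for each $j$,

$$W_j\cap(\{0\}\times\mathbb F_2^r)=\{0\},\qquad W_j^\perp\cap(\mathbb F_2^r\times\{0\})=\{0\}.$$

The second condition says that $W_j+(\{0\}\times\mathbb F_2^r)=B$. Together they say that $W_j=\{(u,u\Xi_j)\mid u\in\mathbb F_2^r\}$ for a matrix $\Xi_j$. These boxes therefore correspond to truth assignments.

The only vector $(\boldsymbol 1_\alpha,\sigma)$ in $W_j$ has $\sigma$ equal to row $\alpha$ of $\Xi_j$. The entries $p^j_t$ range independently over a box. Hence the box contains a point of type (F2) exactly when the assignment falsifies a clause. □

### 4.2. A fixed number of factors

We build a graph on $X^k\cup\{o\}$ in which each edge has a test as its *color* and a nonnegative integer *height*. Let $\mu_j=(\nu^2+1)^{k-j}$ and

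$$\zeta_h^j(p)=\sum_{l\le j:\ p^l\in Z_h}\mu_l .$$

There are two kinds of edges of color $h$:

- Each $p\in X^k$ is joined to $o$ by a *root edge* of height $\zeta_h^k(p)$.
- Suppose that $p$ and $p'$ differ only in coordinate $j$, and that $p^j$ and $p'^j$ lie in one coset of $\Gamma_h$ contained in $X$. Then they are joined by a *level-$j$ edge* of height $\zeta_h^{j-1}(p)+\mu_j$.

For nonempty $S\subseteq X^k$, let $\epsilon_h(S)$ be the greatest height of an edge of color $h$ in $\delta(S)$. A *$j$-fiber* of $S$ is a subset of $X$ obtained from $S$ by fixing all coordinates other than the $j$th. By construction:

(∗) Every $j$-fiber of $S$ passes $h$ if and only if no $p\in S$ has $p^j\in Z_h$ and $\delta(S)$ contains no level-$j$ edge of color $h$.

**Lemma 4.3.** *Let $\epsilon^*=(\nu^2-\nu)\sum_{j=1}^k\mu_j$. Every nonempty $S\subseteq X^k$ satisfies $\sum_h\epsilon_h(S)\ge\epsilon^*$, with equality if and only if $S$ is a box.*

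*Proof:* We use induction on $k$. For $k=0$ there is one point and all heights are zero. Let $k\ge1$, and let $\mathcal T$ be the set of tests passed by all 1-fibers of $S$. By (∗), $\epsilon_h(S)\ge\mu_1$ for $h\notin\mathcal T$.

If $|\mathcal T|<\nu$, then $S$ is not a box, and

$$\sum_h\epsilon_h(S)\ge(\nu^2-\nu+1)\mu_1>\epsilon^*,$$

because $\nu^2\sum_{j\ge2}\mu_j=\mu_1-1$.

Otherwise Lemma 4.1 shows that $\mathcal T=W\times W^\perp$ for some $W$, and that every nonempty 1-fiber equals $A_W$. Thus $S=A_W\times S'$ with $S'\subseteq X^{k-1}$.

Apart from the level-1 edges, the graph consists of one copy of the graph for $k-1$ for each value of $p^1$, all sharing the root. In that copy, the heights of color $h$ are raised by $\mu_1$ exactly when $p^1\in Z_h$. If $h\in\mathcal T$, then $A_W$ misses $Z_h$ and no level-1 edge of color $h$ is cut, so $\epsilon_h(S)=\epsilon_h(S')$. If $h\notin\mathcal T$, then $A_W$ meets $Z_h$ and the level-1 edges have height only $\mu_1$, so $\epsilon_h(S)=\mu_1+\epsilon_h(S')$. Therefore

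$$\sum_h\epsilon_h(S)=(\nu^2-\nu)\mu_1+\sum_h\epsilon_h(S'),$$

and the induction hypothesis completes the proof. □

**Theorem 4.4.** *Assume ETH. There are constants $c_0>0$ and $m_0$ such that, for no fixed $m\ge m_0$, can (P) be solved in $O(L^{c_0\log m})$ time. With $m$ part of the input, it cannot be solved in $L^{o(\log L)}$ time. Both statements hold for mutually exclusive variables and $\boldsymbol a=\boldsymbol 0$.*

*Proof:* In the graph above, identify all forbidden points with $o$ and delete loops. The resulting graph is connected, and it has at least two vertices since the zero point is not forbidden. Its cuts correspond to the nonempty sets $S$ without forbidden points.

Let $\chi=(|E|+1)^{\nu^2}+1$. Take one factor for each test $h$. An edge of color $h$ and height $\epsilon$ has coefficient $\chi^\epsilon$ in that factor and zero in the others. Then

$$\chi^{\epsilon_h(S)}\le1+c_h(\delta(S))\le(|E|+1)\chi^{\epsilon_h(S)}.$$

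The objective value of $\delta(S)$ thus lies in $[\chi^\epsilon,\chi^{\epsilon+1})$ with $\epsilon=\sum_h\epsilon_h(S)$. By Lemmas 4.2 and 4.3, the formula is satisfiable if and only if the optimal value is less than $\chi^{\epsilon^*+1}$.

There are $\nu^2=2^{4r}$ factors. The numbers of vertices and edges, the heights, and the bit length of $\chi$ are all $2^{O(rk)}$. The formula has $O(N^3)$ distinct clauses. So there is an absolute constant $c_1$ such that the instance can be constructed, and the final comparison made, in time at most $2^{c_1rk}$.

For fixed $m\ge16$, take $r=\lfloor(\log m)/4\rfloor$ and $k=\lceil N/r^2\rceil$, and add constant factors to reach $m$. Then $L=O(2^{c_1N/r})$ and $\log m\le8r$. An $O(L^{c_0\log m})$ algorithm would decide the formula in time

$$O(2^{c_1N/r}+2^{8c_0c_1N}).$$

This contradicts ETH when $c_0=s/(8c_1)$ and $r\ge c_1/s$.

For the second statement, take $k=1$ and $r=\lceil\sqrt N\rceil$. Then $L=2^{O(\sqrt N)}$, and $L^{o(\log L)}=2^{o(N)}$. □

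### 4.3. Bounded data

On instances with $\log U\le(\log n)^7$, Theorem 3.4 gives the running time $L^{O(\log\log L)}$. This exponent also has the right order.

**Theorem 4.5.** *Under ETH, (P) cannot be solved in $L^{o(\log\log L)}$ time, even with mutually exclusive variables, $\boldsymbol a=\boldsymbol 0$ and $\log U\le(\log n)^7$.*

*Proof:* We now take one factor for each pair $(j,h)$. Its edges are the level-$j$ edges of color $h$, together with its own copies of the root edges at the points with $p^j\in Z_h$. There are no other edges.

By (∗), $\delta(S)$ misses this factor exactly when all $j$-fibers of $S$ pass $h$. By Lemma 4.1, a nonempty $S$ therefore meets at least $k(\nu^2-\nu)$ factors. In particular, the graph is connected. Equality holds exactly when, for each $j$, all nonempty $j$-fibers equal one set $A_{W_j}$. Changing one coordinate at a time, we see that this means $S$ is a box.

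Identify the forbidden points with $o$ as before. Give every edge the coefficient $\chi=(|E|+1)^{k\nu^2}+1$ in its factor. A cut meeting $\epsilon$ factors has value in $[\chi^\epsilon,\chi^{\epsilon+1})$. By Lemma 4.2, the optimal value decides the formula.

Take $r=\lceil\log N\rceil$ and $k=\lceil N/r^2\rceil$. Then $L$ and the construction time are $2^{O(N/\log N)}$, and

$$\log U=O(k\nu^2\log|E|)=O(N^6).$$

The $2^{rk}$ points whose coordinates all have the form $(0,0,0,(0,\sigma))$ are not forbidden, so $\log n\ge N/r$. Hence $\log U\le(\log n)^7$ for large $N$. Finally $\log\log L=O(\log N)$, so an $L^{o(\log\log L)}$ algorithm would decide the formula in $2^{o(N)}$ time. □

Under ETH, Theorems 3.3 and 4.4 determine the exponent of (P) as a function of $m$ up to a constant factor. We have not optimized the constants, which are too large for the algorithms to be practical as stated. One range of data remains unsettled. When $U$ is polynomially bounded and $m$ is arbitrary, Theorem 3.4 gives $L^{O(\log\log L)}$ time, but Theorem 4.5 does not apply, and a polynomial algorithm may exist.
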